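\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\pen}{\textnormal{\bfseries pen}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bP}{\mathbf{P}^*}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{\Upsilon}}
\newcommand{\oV}{\overline{V}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Robust Estimation in Finite Mixture Models:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecestre proved an exponential deviation inequality for the Hellinger loss of
$\rho$-estimators on finite mixtures whose components lie in VC-subgraph classes.
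We give a short proof in which Sauer's lemma is the only external result, apart from
textbook facts of measure theory and probability. It uses no chaining, no
concentration inequality and no peeling, and it takes nothing from the theory of
$\rho$-estimation except the definition of the estimator. The theorem is obtained in
full, with smaller constants, and the lower bound on the mixing weights turns out to
be unnecessary. The same argument covers model selection.
\end{abstract}

\section{Introduction}
A finite mixture model consists of distributions
\begin{equation}\label{eq:mixture}
\sum_{k=1}^K w_kF_k,
\end{equation}
where $w$ lies in the simplex $\mathcal W_K$ of probability vectors of length $K$ and
each \emph{emission distribution} $F_k$ ranges over a given class. Already for two
Gaussian components, the likelihood is unbounded and the model is not totally bounded
for the Hellinger distance. The $\rho$-estimators of Baraud, Birg\'e \& Sart
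\cite{BBS} and Baraud \& Birg\'e \cite{BB} cope with both difficulties. Lecestre
\cite{Lec} showed that, when the emission densities belong to VC-subgraph classes whose
indices sum to $\oV\le n$, the squared Hellinger loss of a $\rho$-estimator based on $n$
observations is at most of the order of an approximation term plus
$(\oV/n)[1+\log(Kn/\oV)]$. Independence is the only assumption on the data.

The proof in \cite{Lec} is, as far as we know, the only one available in this
generality. It starts from the uniform $L_2$-entropy bound for VC-subgraph classes and
transfers it to mixtures through a series of Lipschitz estimates, which require the
weights to be at least some $\delta>0$. A chaining bound of Baraud \& Chen \cite{BC}
then controls the $\rho$-dimension of the model. The conclusion comes from Theorem~2 of
\cite{BB}, which itself rests on Talagrand's inequality, on a peeling argument, and on
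bounds for the first two moments of the test statistic \cite[Proposition~3]{BB}.

Some recent papers treat neighbouring questions. Compton \& Li \cite{CL} give a short
analysis of a different, minimum-distance estimator, under a VC condition on the
likelihood ratios of the whole model rather than on its components. Compton
\emph{et al.} \cite{CLMQZ} obtain the optimal rate for mixtures of known densities.
Khribch \& Alquier \cite{KA} and Baraud \& Romon \cite{BR} study randomized,
posterior-type relatives of $\rho$-estimators.

We prove the theorem of \cite{Lec} from two observations. The first concerns the
function $\psi(u)=(u-1)/(u+1)$ that defines the estimator. Instead of comparing
empirical sums of $\psi$ with their own expectations, we compare them with
expectations of the slightly larger function $\chi(u)=2(u-1)/(u+3)$. This function
satisfies
\begin{equation}\label{eq:two}
e^{\psi(u)/4}+e^{-\chi(u)/4}\le2
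\qquad\text{and}\qquad
c^2\chi(u)\le2(c-1)^2+\frac{u-1}2
\end{equation}
for all $u,c\ge0$, and each inequality takes one line to check. The first gives an
exponential bound by symmetrization and a single union bound. The second turns the
expectation of $\chi$ into Hellinger distances. No variance appears, so there is
nothing to localize. The second observation is that only an upper bound on the test
statistic is needed. We may therefore round the weights and the likelihood ratios
\emph{upwards} and count the outcomes by Sauer's lemma. Rounding up a small weight
adds little mass, and this is why $\delta$ plays no role.

Several ingredients are classical. Exchanging observations with those of a second
sample goes back to Vapnik \& Chervonenkis \cite{VC}. For exponential versions of this
device that yield fast rates with non-identically distributed data, see Catoni
\cite[Chapter~3]{Cat}. Replacing localization by a quadratic correction is the idea
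behind offset complexities \cite{LRS,KRV}. Quantizing a function and counting through
its subgraph is a standard way of bounding covering numbers \cite[Chapter~12]{AB}, and
coordinatewise domination of mixture weights is used in \cite{CLMQZ}. Our
Lemma~\ref{lem:hellinger} is a substitute for \cite[Proposition~3]{BB}, and the passage
from the test statistic to the estimator is the usual one \cite{BBS,BB}. Our
contribution is the pair of inequalities \eqref{eq:two} and the one-sided rounding that
fits it.

Section~\ref{sec:framework} sets out the assumptions. The main theorem is stated in
Section~\ref{sec:single} and its penalized version in Section~\ref{sec:selection}. Both
are proved in Appendix~\ref{app:main}, with the help of three short lemmas whose proofs
form Appendix~\ref{app:lemmas}.

\section{The statistical framework}\label{sec:framework}
Let $\bX=(X_1,\dots,X_n)$ have independent coordinates in a measurable space
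$(\mathscr X,\mathcal X)$, with an arbitrary joint distribution
$\bP=P_1^*\otimes\dots\otimes P_n^*$. Densities are taken with respect to a fixed
$\sigma$-finite measure $\mu$, which need not dominate the $P_i^*$. The distributions
with densities $p,q$ are written $P,Q$. The Hellinger distance between two
probabilities is given by
\[
h^2(R,R')=\frac12\int\big(\sqrt{dR}-\sqrt{dR'}\big)^2=1-\int\sqrt{dR\,dR'}.
\]
For a probability $Q$ and a set $\mathscr A$ of probabilities on $\mathscr X$, we put
\[
\bh^2(\bP,Q)=\sum_{i=1}^nh^2(P_i^*,Q),\qquad
\bh^2(\bP,\mathscr A)=\inf_{Q\in\mathscr A}\bh^2(\bP,Q).
\]
The triangle inequality implies
\begin{equation}\label{eq:triangle}
\bh^2(\bP,Q)\le2\bh^2(\bP,P)+2nh^2(P,Q).
\end{equation}

Fix $K\ge1$ and nonempty classes of densities
$\overline{\mathcal F}_1,\dots,\overline{\mathcal F}_K$, with associated classes of
distributions $\overline{\mathscr F}_1,\dots,\overline{\mathscr F}_K$. The model
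$\mathscr Q_K$ is the set of mixtures \eqref{eq:mixture} with $w\in\mathcal W_K$ and
$F_k\in\overline{\mathscr F}_k$. We work under the assumptions of \cite{Lec}.

\begin{assumption}\label{ass:countable}
Each $\overline{\mathscr F}_k$ has a countable (possibly finite) subset $\mathscr F_k$
that is dense for $h$.
\end{assumption}

\begin{assumption}\label{ass:vc}
For each $k$, there is $V_k\ge1$ such that the subgraphs
$\{(x,t)\in\mathscr X\times\mathbb R:t<f(x)\}$, $f\in\overline{\mathcal F}_k$, shatter
no set of more than $V_k$ points.
\end{assumption}

In particular, $V_k$ may be taken to be the VC-index of $\overline{\mathcal F}_k$. We
write
\begin{equation}\label{eq:D}
\oV=V_1+\dots+V_K,\qquad
D=\oV\left[1+\log\left(\frac{Kn}{\oV\wedge n}\right)\right],
\end{equation}
so that $D\ge\oV\ge K$. We use Sauer's lemma \cite{Sauer} in its usual form
\cite[Chapter~3]{AB}: \emph{if $1\le d\le M$ and a class of sets shatters no set of
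more than $d$ points, then it has at most $(eM/d)^d$ distinct intersections with any
set of at most $M$ points.}

\section{Estimation on a single mixture model}\label{sec:single}
\subsection{Construction of the estimator}
We recall the definition from \cite{BB,Lec}. Let $\psi(u)=(u-1)/(u+1)$ for $u\ge0$ and
$\psi(+\infty)=1$. For two densities $q,q'$, set
\[
\bT(\bX,q,q')=\sum_{i=1}^n\psi\left(\sqrt{\frac{q'(X_i)}{q(X_i)}}\right),
\]
where $0/0=1$ and $a/0=+\infty$ if $a>0$. Since $\psi(1/u)=-\psi(u)$, this statistic is
antisymmetric in $(q,q')$. Given a nonempty countable set $\mathcal Q$ of densities, let
$\bU(\bX,q)=\sup_{q'\in\mathcal Q}\bT(\bX,q,q')$ and
\begin{equation}\label{eq:E}
\mathscr E(\bX)=\Big\{Q:\ q\in\mathcal Q,\
\bU(\bX,q)<\inf_{q'\in\mathcal Q}\bU(\bX,q')+8.24\Big\}.
\end{equation}
An estimator that takes its value in the Hellinger closure of $\mathscr E(\bX)$ is
called a $\rho$-estimator. For $\delta\in[0,1/K]$, a $\rho$-estimator on
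\[
\mathscr Q_{K,\delta}=\Big\{\sum_{k=1}^Kw_kF_k:\ w\in\mathcal W_K\cap\mathbb Q^K,\
w_k\ge\delta\text{ and }F_k\in\mathscr F_k\text{ for all }k\Big\}
\]
is obtained by letting $\mathcal Q$ consist of one density for each element of
$\mathscr Q_{K,\delta}$. Any choice of versions is allowed.

\subsection{The performance of the estimator}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:countable} and~\ref{ass:vc} hold, let $\delta\in[0,1/K]$, and
let $\hat P_\delta$ be a $\rho$-estimator on $\mathscr Q_{K,\delta}$. For every $\bP$
and every $\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:main}
\bh^2(\bP,\hat P_\delta)\le68\left[\bh^2(\bP,\mathscr Q_K)+n(K-1)\delta\right]
+500D+64\xi.
\end{equation}
\end{theorem}

This contains both assertions of \cite[Theorem~1]{Lec}. The first is that, for
$\delta>0$, the same loss is bounded with the same probability by
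\begin{multline*}
300\left[\bh^2(\bP,\mathscr Q_K)+n(K-1)\delta\right]\\
+8.8\times10^5\,\oV\left[5.82+\log\frac{(K+1)^2}{\delta}+\log_+\frac n{\oV}\right]
+5014(1.49+\xi),
\end{multline*}
where $\log_+=\max(\log,0)$. As $D=\oV[1+\log K+\log_+(n/\oV)]$, this follows from
\eqref{eq:main} term by term. The second assertion concerns the choice
$\delta=\frac{\oV}{n(K-1)}\wedge\frac1K$, with $\delta=1$ if $K=1$. Then
$n(K-1)\delta\le\oV\le D$, and \eqref{eq:main} yields
\[
C\,\bh^2(\bP,\hat P_\delta)\le\bh^2(\bP,\mathscr Q_K)
+\oV\left[1+\log\left(\frac{Kn}{\oV\wedge n}\right)\right]+\xi
\]
with the universal constant $C=1/568$. The last bound also holds for $\delta=0$, in
which case the estimator can be built without knowing $V_1,\dots,V_K$.

\section{Model selection}\label{sec:selection}
Consider a countable family of mixture models $\mathscr Q(\theta)$, $\theta\in\Theta$,
each with its own number of components and its own emission classes satisfying
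Assumption~\ref{ass:vc}. Let $D(\theta)$ be the corresponding quantity \eqref{eq:D}. Let
$\mathcal Q$ be a nonempty countable set of densities of elements of
$\bigcup_\theta\mathscr Q(\theta)$. Given $\pen:\mathcal Q\to\mathbb R$, penalized
$\rho$-estimators are defined through \eqref{eq:E} with
\[
\bU(\bX,q)=\sup_{q'\in\mathcal Q}\left[\bT(\bX,q,q')-\pen(q')\right]+\pen(q).
\]

\begin{theorem}\label{th:selection}
Let $\Delta:\Theta\to[0,\infty)$ satisfy $\sum_\theta e^{-\Delta(\theta)}\le1$, and
suppose that
\[
\pen(q)\ge\inf_{\theta:\,Q\in\mathscr Q(\theta)}\left[56D(\theta)+8\Delta(\theta)\right]
\qquad\text{for all }q\in\mathcal Q.
\]
Let $\hat P$ be a penalized $\rho$-estimator. For every $\xi>0$, with probability at
least $1-e^{-\xi}$,
\[
\bh^2(\bP,\hat P)\le\inf_{p\in\mathcal Q}\left[34\bh^2(\bP,P)+8\,\pen(p)\right]+64\xi+33.
\]
\end{theorem}

Penalties of the form used in \cite[Section~4]{Lec} meet this condition for any value
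$\kappa\ge8$ of their leading constant. Theorem~\ref{th:selection} is not used in the
proof of Theorem~\ref{th:main}.

\appendix
\section{Main results}\label{app:main}
Both theorems come from one uniform bound on the test statistic.

\begin{proposition}\label{prop:T}
Let Assumption~\ref{ass:vc} hold. Let $\mathcal Q$ be a countable set of densities of
elements of $\mathscr Q_K$, let $p$ be any density, and let $\xi>0$. With probability at
least $1-e^{-\xi}$, for all $q\in\mathcal Q$,
\[
\bT(\bX,p,q)+\frac n2h^2(P,Q)\le4\bh^2(\bP,P)+56D+8\xi.
\]
\end{proposition}

\subsection*{Proof of Theorem \ref{th:main}}
Choose $p\in\mathcal Q$ with $\bh^2(\bP,P)\le\bh^2(\bP,\mathscr Q_{K,\delta})+1/2$, and
put $\Gamma=4\bh^2(\bP,P)+56D+8\xi$. On the event of Proposition~\ref{prop:T},
\begin{equation}\label{eq:Upsilon}
\bU(\bX,p)\le\Gamma\qquad\text{and}\qquad
\bU(\bX,q)\ge\frac n2h^2(P,Q)-\Gamma\quad\text{for all }q\in\mathcal Q,
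\end{equation}
the second inequality because $\bU(\bX,q)\ge\bT(\bX,q,p)=-\bT(\bX,p,q)$. Hence
$nh^2(P,Q)\le4\Gamma+16.48$ for every $Q$ in $\mathscr E(\bX)$, and therefore for every
$Q$ in its closure. By \eqref{eq:triangle}, all these $Q$ satisfy
\begin{equation}\label{eq:final}
\bh^2(\bP,Q)\le2\bh^2(\bP,P)+8\Gamma+32.96.
\end{equation}
In particular,
\[
\bh^2(\bP,\hat P_\delta)\le34\bh^2(\bP,\mathscr Q_{K,\delta})+448D+64\xi+50.
\]
Since $D\ge1$, the next lemma completes the proof.

\begin{lemma}\label{lem:delta}
Under Assumption~\ref{ass:countable}, for all $\delta\in[0,1/K]$,
\[
\bh^2(\bP,\mathscr Q_{K,\delta})\le2\bh^2(\bP,\mathscr Q_K)+2n(K-1)\delta.
\]
\end{lemma}

\subsection*{Proof of Theorem \ref{th:selection}}
Choose $p\in\mathcal Q$ that achieves the infimum in the conclusion to within $0.04$.
For each $\theta$, apply Proposition~\ref{prop:T} to
$\{q\in\mathcal Q:Q\in\mathscr Q(\theta)\}$, with $\xi+\Delta(\theta)$ in place of $\xi$.
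By a union bound, with probability at least $1-e^{-\xi}$,
\[
\bT(\bX,p,q)+\frac n2h^2(P,Q)\le4\bh^2(\bP,P)+\pen(q)+8\xi
\quad\text{for all }q\in\mathcal Q.
\]
On this event, the penalized criterion satisfies \eqref{eq:Upsilon} with
$\Gamma=4\bh^2(\bP,P)+\pen(p)+8\xi$. Inequality \eqref{eq:final} follows as before and
gives the result.\qed

\subsection*{Proof of Proposition \ref{prop:T}}
Define the bounded function $\chi$ on $[0,+\infty]$ by
\[
\chi(u)=\frac{2(u-1)}{u+3}=2-\frac8{u+3},\qquad\chi(+\infty)=2.
\]
Each of the two inequalities in \eqref{eq:two} gives a lemma.

\begin{lemma}\label{lem:swap}
Let $\mathcal B$ be a countable class of measurable functions
$\mathscr X\to[0,+\infty]$. Suppose that, for all $x_1,\dots,x_{2n}\in\mathscr X$, the
vector $(b(x_1),\dots,b(x_{2n}))$ takes at most $N$ values as $b$ ranges over
$\mathcal B$. Then, with probability at least $1-e^{-\xi}$, for all $b\in\mathcal B$,
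\[
\sum_{i=1}^n\psi(b(X_i))\le\sum_{i=1}^n\int\chi(b)\,dP_i^*+8(\log N+\xi).
\]
\end{lemma}

\begin{lemma}\label{lem:hellinger}
For all probabilities $R,P$ on $\mathscr X$ and every measurable, $P$-integrable
function $b:\mathscr X\to[0,+\infty]$,
\[
\int\chi(b)\,dR\le4h^2(R,P)+\frac12\int(b-1)\,dP.
\]
\end{lemma}

We apply them to rounded versions $b_q$ of the functions $\sqrt{q/p}$. The left-hand
side in the proposition never exceeds $3n/2$, so we may assume that $\oV\le n$. Put
$L=Kn/\oV\ge1$ and $m=\lceil L^2\rceil\le2L^2$.

\medskip\noindent\emph{Rounding.}
For each $q\in\mathcal Q$, fix $w\in\mathcal W_K$ and $f_k\in\overline{\mathcal F}_k$
such that $q=\sum_kw_kf_k$ $\mu$-almost everywhere. Let $A$ be the set on which $p>0$
and all these countably many identities hold, so that $P(A)=1$. Given $q$, choose
$j_k\in\{1,\dots,m\}$ with $mw_k\le j_k\le mw_k+1$, and define $b_q\ge0$ by
\[
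b_q^2=\frac1m\sum_{k=1}^K\left(\left\lceil\frac{j_kf_k}p\right\rceil\wedge m^2\right)
\ \text{ on }A,\qquad b_q=+\infty\ \text{ outside }A.
\]
On $A$ we have
\[
\frac qp\wedge m\ \le\ b_q^2\ \le\ \frac qp+\frac1m\sum_{k=1}^K\left(\frac{f_k}p+1\right),
\]
where the lower bound is checked according to whether or not some term is truncated at
$m^2$. The function $\psi$ is increasing, at most $1$, and satisfies
$\psi(\sqrt m)\ge1-2/\sqrt m$. The lower bound therefore gives
\begin{equation}\label{eq:lower}
\psi\big(\sqrt{q/p}\big)\le\psi(b_q)+\frac2{\sqrt m},
\end{equation}
and this also holds outside $A$, where $\psi(b_q)=1$. The upper bound, with
$\sqrt{s+t}\le\sqrt s+\sqrt t$ and Jensen's inequality, gives
\begin{equation}\label{eq:upper}
\int(b_q-1)\,dP\le\int\sqrt{pq}\,d\mu-1+\sqrt{\frac{2K}m}
=-h^2(P,Q)+\sqrt{\frac{2K}m}.
\end{equation}

\medskip\noindent\emph{Counting.}
Fix $x_1,\dots,x_{2n}$ and one of the $m^K\le m^{\oV}$ possible vectors
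$(j_1,\dots,j_K)$. For $y\ge0$, the integer $\lceil y\rceil\wedge m^2$ is the number of
$\ell\in\{0,\dots,m^2-1\}$ with $\ell<y$. Thus $(b_q(x_i))_{i\le2n}$ is determined by
which of the at most $2nKm^2$ points
\[
\big(k,\ x_i,\ \ell\,p(x_i)/j_k\big),\qquad1\le k\le K,\quad1\le i\le2n,\quad0\le\ell<m^2,
\]
belong to the set $\{(k,x,t):t<f_k(x)\}$. As $f_1,\dots,f_K$ vary, these sets shatter no
set of more than $\oV$ points, because a shattered set has at most $V_k$ points with
first coordinate $k$. By Sauer's lemma, there are at most $(2eLm^2)^{\oV}$ outcomes.
Lemma~\ref{lem:swap} therefore applies to $\{b_q:q\in\mathcal Q\}$ with
\[
\log N=\oV\log(2eLm^3)\le\oV\log(16eL^7)\le\oV(4+7\log L).
\]

\medskip\noindent\emph{Conclusion.}
We use in turn \eqref{eq:lower}, Lemma~\ref{lem:swap}, Lemma~\ref{lem:hellinger} with
$R=P_i^*$, and \eqref{eq:upper}. With probability at least $1-e^{-\xi}$, for all
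$q\in\mathcal Q$,
\[
\bT(\bX,p,q)\le4\bh^2(\bP,P)-\frac n2h^2(P,Q)+8(\log N+\xi)
+\frac{2n}{\sqrt m}+\frac n2\sqrt{\frac{2K}m}.
\]
The last two terms add up to at most $3nK/L=3\oV$, and
$8\log N+3\oV\le\oV(35+56\log L)\le56D$.\qed

\section{Lemmas}\label{app:lemmas}
\subsection*{Proof of Lemma \ref{lem:delta}}
Given $Q=\sum_kw_kF_k\in\mathscr Q_K$, let $w_k'=(1-K\delta)w_k+\delta$ and
$Q'=\sum_kw_k'F_k$. Then $w'\in\mathcal W_K$, $w_k'\ge\delta$ and
$Q'\ge(1-(K-1)\delta)Q$. Consequently,
\[
h^2(Q,Q')\le1-\sqrt{1-(K-1)\delta}\le(K-1)\delta.
\]
Rational points are dense in $\{v\in\mathcal W_K:\min_kv_k\ge\delta\}$. Moreover, a
mixture depends continuously on its weights and components for the total variation
distance, which defines the same topology as $h$. So $Q'$ lies in the closure of
$\mathscr Q_{K,\delta}$, and \eqref{eq:triangle} gives
\[
\bh^2(\bP,\mathscr Q_{K,\delta})\le\bh^2(\bP,Q')\le2\bh^2(\bP,Q)+2n(K-1)\delta.
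\]
Take the infimum over $Q$.\qed

\subsection*{Proof of Lemma \ref{lem:swap}}
Since $e^t\le1/(1-t)$ for $t<1$,
\[
e^{\psi(u)/4}+e^{-\chi(u)/4}\le\frac4{4-\psi(u)}+\frac4{4+\chi(u)}
=\frac{4u+4}{3u+5}+\frac{2u+6}{3u+5}=2,
\]
and the bound extends to $u=+\infty$ by continuity. Let
$G(u,v)=e^{[\psi(u)-\chi(v)]/8}$. As $2G(u,v)\le e^{\psi(u)/4}+e^{-\chi(v)/4}$, we obtain
\begin{equation}\label{eq:G}
G(u,v)+G(v,u)\le2\qquad\text{for all }u,v\in[0,+\infty].
\end{equation}
Let $\bX'$ be an independent copy of $\bX$, and set
\[
Z=\sup_{b\in\mathcal B}\sum_{i=1}^n\big[\psi(b(X_i))-\E\chi(b(X_i'))\big],\qquad
W=\sup_{b\in\mathcal B}\prod_{i=1}^nG\big(b(X_i),b(X_i')\big).
\]
Jensen's inequality, applied conditionally on $\bX$, gives $\E e^{Z/8}\le\E W$. For
$I\subset\{1,\dots,n\}$, let $W_I$ be obtained from $W$ by exchanging $X_i$ and $X_i'$
for all $i\in I$. Each $W_I$ has the same distribution as $W$. Bound each supremum by
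the sum over the at most $N$ distinct values $(u_i,v_i)_{i\le n}$ of
$(b(X_i),b(X_i'))_{i\le n}$. By \eqref{eq:G},
\[
\frac1{2^n}\sum_IW_I\le\sum_{(u,v)}\ \prod_{i=1}^n\frac{G(u_i,v_i)+G(v_i,u_i)}2\le N.
\]
Hence $\E e^{Z/8}\le N$, and Markov's inequality concludes the proof.\qed

\subsection*{Proof of Lemma \ref{lem:hellinger}}
For $c,u\in[0,\infty)$, the inequality between arithmetic and geometric means gives
$8c^2/(u+3)+(u+3)/2\ge4c$. Therefore
\[
c^2\chi(u)=2c^2-\frac{8c^2}{u+3}\le2c^2-4c+\frac{u+3}2=2(c-1)^2+\frac{u-1}2.
\]
Write the Lebesgue decomposition of $R$ as $R=c^2\cdot P+R_\perp$, where $c$ is now a
nonnegative function and $R_\perp$ is singular with respect to $P$. Then
$2h^2(R,P)=\int(c-1)^2dP+R_\perp(\mathscr X)$. Since $b$ is finite $P$-almost everywhere
and $\chi\le2$,
\begin{align*}
\int\chi(b)\,dR&\le\int\Big[2(c-1)^2+\frac{b-1}2\Big]dP+2R_\perp(\mathscr X)\\
&=4h^2(R,P)+\frac12\int(b-1)\,dP,
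\end{align*}
as claimed.\qed

\end{document}
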